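# Policy Iteration for Discounted Partially Observable Markov Processes: An Iteration Bound in Terms of Controller Size Rather than Accuracy

Claude

*Autonomous unpublished manuscript*

We consider the discounted control of a Markov process with $N$ hidden states, $M$ outputs, $A$ alternatives and discount factor $\beta$, and write $H=1/(1-\beta)$. The policy iteration algorithms of Sondik and Hansen are guaranteed only to approach the optimal cost. We give a new policy iteration algorithm with a stronger guarantee. Suppose that some controller with $m$ nodes is within $\epsilon\ge0$ of the optimum from every initial distribution. Then the algorithm, which is not told $m$, stops with an $\epsilon$-optimal controller after at most $55\,m^2AMH\ln(4NMH)$ iterations. The costs, the probabilities and $\epsilon$ enter this bound only through $m$. In particular, the problem is solved exactly whenever a finite controller is optimal from every initial distribution. Each iteration includes a dynamic programming update, which can be exponentially expensive when $N$ grows. For fixed $N$ and rational data, the total time is polynomial in $m$, $H$ and the input length. For fixed $N$ and $\beta$, a variant finds the exact solution in a number of arithmetic operations polynomial in $m$, $A$ and $M$.

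---

THIS PAPER concerns the number of policy iterations needed to control a partially observable Markov process with discounted costs. Sondik [16] gave the first policy iteration algorithm for this problem, and his main result (Theorem 7) is that it comes arbitrarily close to the optimum. He also showed that a finitely transient policy can be carried out by a finite controller. His theorem does not say that an optimal finite controller will be found when there is one, nor how long the search will take.

E. A. Hansen [7] simplified the algorithm by working directly with controllers, and proved that it reaches any positive tolerance in finitely many iterations. The guarantee rests on contraction by the factor $\beta$, so the iteration bound grows like $H\ln(1/\epsilon)$. His algorithm recognizes an optimal controller if it meets one, but Section 7 shows that it can miss a two-node optimum forever. Poupart and Boutilier [13] keep the controller small, at the price of possible convergence to a local optimum. Grid methods (Lovejoy [11]), finite windows (Kara and Yüksel [9]) and quantized memories (Kutay, Eryilmaz and Shroff [10]) yield approximations with error bounds.

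Much more is known when the state is observed. Ye [18] bounded the number of policy iterations needed for an exact solution by a polynomial in $N$, $A$ and $H$, whatever the costs and probabilities. T. D. Hansen, Miltersen and Zwick [8] and Scherrer [14] sharpened the bound. Asadi et al. [1] and Zhong and Ye [19] have recently obtained bounds of this kind for classes of robust problems. Ye's argument eliminates suboptimal state-alternative pairs one at a time. It does not apply directly under partial observation, where the states form a continuum, and we know of no earlier bound of this kind in that setting.

We obtain such a bound, with the size of a smallest $\epsilon$-optimal controller in place of the number of states. The algorithm adds one operation to policy improvement. This operation, which we call folding, merges nodes that are interchangeable at the present level of accuracy and thereby closes loops. Cassandra, Kaelbling and Littman [4] close loops after value iteration has converged, and Hansen [7] closes them when one cost vector dominates another in every component. Folding requires neither condition. Its rule for choosing the surviving nodes is adapted from work on asymmetric clustering by Vishwanathan [17] and by Balcan, Haghtalab and White [2]. Our count of iterations follows Ye's idea of elimination, applied to the possible links of a controller that the algorithm does not know.

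Sections 1 and 2 set out the problem. Section 3 defines folding, and Section 4 bounds the cost of the folded controller. Section 5 treats policy improvement. Section 6 states the algorithm and proves the main result, Theorem 2. Section 7 gives an example.

## 1. THE MODEL AND NOTATION

We use the model of [16]. Alternative $a\in\{1,\dots,A\}$ has an $N\times N$ transition matrix $P^a$ and a column vector $q^a$ of expected costs. The diagonal matrix $R^a_\theta$ lists, for each new state, the probability of output $\theta\in\{1,\dots,M\}$. Adding a constant to all costs affects every policy equally, so we take $0\le q^a_i\le K$. With $0\le\beta<1$, put
$$H=\frac1{1-\beta},\qquad B^a_\theta=\beta P^aR^a_\theta,\qquad\text{so that}\quad \sum_\theta B^a_\theta\mathbf 1=\beta\mathbf 1. \tag{1}$$
The assumption in [16] that Bayes' rule is one-to-one is not needed.

The simplex of information vectors $\pi$ is denoted by $\Pi$, and $\|\cdot\|$ is the supremum norm over $\Pi$. For a nonnegative row vector $x$ we write $|x|=x\mathbf 1$. A function on $\Pi$ is extended to such vectors by $f(x)=|x|f(x/|x|)$ and $f(0)=0$. Inequalities between functions hold on all of $\Pi$ unless a subset is named.

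## 2. THE INFINITE HORIZON PROBLEM AND FINITE CONTROLLERS

The operator
$$(Uf)(\pi)=\min_a\Big[\pi q^a+\sum_\theta f(\pi B^a_\theta)\Big]$$
is monotone and is a contraction of modulus $\beta$. Its unique bounded fixed point is the minimum expected cost $C^*$, which is continuous and concave [3, 16]. The loss from choosing $a$ once is therefore
$$g_a(\pi)=\pi q^a+\sum_\theta C^*(\pi B^a_\theta)-C^*(\pi)\ \ge 0.$$

### Definitions

(i) A *controller* has finitely many nodes. At node $j$ it uses an alternative $a_j$, and after output $\theta$ it moves to node $\nu(j,\theta)$. Its *cost vectors* are the unique solution of
$$\alpha_j=q^{a_j}+\sum_\theta B^{a_j}_\theta\alpha_{\nu(j,\theta)}. \tag{2}$$
Their entries lie in $[0,KH]$. The controller is started at a node minimizing $\pi\alpha_j$.

(ii) The *excess* of a column vector $u$ is the function $d_u(\pi)=\pi u-C^*(\pi)$. We call $u$ a *majorant* if $d_u\ge0$. Every cost vector is a majorant.

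(iii) For a finite nonempty set $\Gamma$ of majorants, let $f_\Gamma(\pi)=\min_{\gamma\in\Gamma}\pi\gamma$. Its *error* and *residual* are
$$e(\Gamma)=\|f_\Gamma-C^*\|,\qquad \rho(\Gamma)=\|f_\Gamma-Uf_\Gamma\|.$$
A controller is *$\epsilon$-optimal* if its set of cost vectors has error at most $\epsilon$, and *optimal* if the error is zero. Both terms thus refer to all initial information vectors at once.

(iv) A *backup* is a vector $z=q^a+\sum_\theta B^a_\theta\tau_\theta$, where the *targets* $\tau_\theta$ are majorants. Substitution gives
$$d_z(\pi)=g_a(\pi)+\sum_\theta d_{\tau_\theta}(\pi B^a_\theta), \tag{3}$$
so $z$ is a majorant. If the targets are cost vectors, then $z$ is the cost vector of a new node linked to them. An *update* of $\Gamma$ is a set $Z$ of backups with targets in $\Gamma$ such that $f_Z=Uf_\Gamma$. The set of all such backups is an update, and smaller ones are computed in [15].

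(v) For $\epsilon\ge0$, let $m(\epsilon)$ be the least size of a set of majorants with error at most $\epsilon$. It is infinite if there is no such set.

Every $\epsilon$-optimal controller has at least $m(\epsilon)$ nodes. This holds for randomized controllers too, since each of their nodes also has a linear expected cost that is at least $C^*$.

**LEMMA 1.** *Let $\Gamma$ be a finite set of majorants.*

*(a) $\rho(\Gamma)\le e(\Gamma)\le H\rho(\Gamma)$.*

*(b) If $e(\Gamma)=0$, then the vectors of $\Gamma$ that uniquely minimize $\pi\gamma$ at some $\pi$ are the cost vectors of an optimal controller with $m(0)$ nodes.*

*Proof.* Both facts are standard (compare [16, Theorem 6] and [4]). The functions $f_\Gamma$ and $Uf_\Gamma$ lie between $C^*$ and $C^*+e(\Gamma)$, and $e(\Gamma)\le\rho(\Gamma)+\beta e(\Gamma)$. This proves (a).

Let $Y$ be the set of vectors described in (b). Points with a unique minimizer are dense in $\Pi$, so $f_Y=C^*$. Each $u\in Y$ agrees with $C^*$ on a relatively open subset of $\Pi$. Hence $u$ belongs to every finite set $Z$ with $f_Z=C^*$, and $|Y|=m(0)$. Taking for $Z$ an update of $Y$, we see that each member of $Y$ is a backup with targets in $Y$. These relations are the equations (2) of a controller. ∎

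Thus an optimal controller exists exactly when $m(0)<\infty$, that is, when $C^*$ is piecewise linear. By [16, Theorem 2], this is so whenever an optimal policy is finitely transient.

The next lemma finds, in any accurate set, a single substitute for a given majorant.

**LEMMA 2.** *If $e(\Gamma)\le E$ and $u$ is a majorant, then some $\gamma\in\Gamma$ satisfies $d_\gamma\le N(d_u+E)$.*

*Proof.* We have $\max_\pi\min_{\gamma\in\Gamma}\pi(\gamma-u)\le E$. The left side is the value of a matrix game with $N$ rows. The minimizing player therefore has an optimal mixture $(\lambda_\gamma)$ with at most $N$ positive weights. For this mixture, $\sum_\gamma\lambda_\gamma d_\gamma\le d_u+E$. All terms on the left are nonnegative, and some weight is at least $1/N$. ∎

## 3. FOLDING A SET OF BACKUPS

In this section and the next, $\Gamma'$ is a finite set of backups, each with a recorded alternative and recorded targets. The number $E>0$ satisfies $e(\Gamma')\le E$. We use the constants
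$$c=6N^2,\qquad \Lambda=4Hc^6 .$$

Excesses cannot be computed without knowing $C^*$, so we replace them by computable functions. Let $\Gamma^\circ$ consist of $\Gamma'$ and all its targets. For $\gamma\in\Gamma^\circ$ put
$$h_\gamma(\pi)=\pi\gamma-f_{\Gamma^\circ}(\pi)+E.$$
Then $h_\gamma\ge E$. Since $C^*\le f_{\Gamma^\circ}\le C^*+E$, it follows that
$$d_\gamma\le h_\gamma\le d_\gamma+E\le 2h_\gamma. \tag{4}$$

### Definitions

(i) For $r\ge1$, the vector $\gamma$ *$r$-covers* $\gamma'$ if $h_\gamma\le rh_{\gamma'}$. The factors multiply along a chain of coverings.

(ii) A vector $\gamma\in\Gamma'$ is *primary* if it $c$-covers every member of $\Gamma'$ that $c$-covers it. This is the center-capturing condition of [2, 17], applied to our relation.

(iii) The *fold* of $\Gamma'$ at accuracy $E$ is the following controller. Scan the primary vectors in any order, and retain each one that is not $c^2$-covered by a vector already retained. The retained vectors are the nodes, and each keeps its recorded alternative. Each link to a target $\tau$ is redirected to any retained vector that $c^2$-covers $\tau$. If no vector is primary, or some link cannot be redirected, the fold is empty.

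A covering test is a linear program in $N+1$ variables, because
$$h_\gamma-rh_{\gamma'}=\pi\gamma-r\pi\gamma'+(r-1)(f_{\Gamma^\circ}-E)$$
is concave and piecewise linear. Folding requires $O(M|\Gamma'|^2)$ such tests.

### The Structure of the Fold

We compare the fold with a set of majorants $Y=\{u_1,\dots,u_k\}$, which is used only in the proofs. Write $d_j$ for $d_{u_j}$, and let
$$V_j=\{\pi\in\Pi:\ \pi u_j\le\pi u_l\text{ for all }l\}.$$
These regions cover $\Pi$, and $d_j\le e(Y)$ on $V_j$.

**LEMMA 3.** *If $e(Y)\le E$, there are $\gamma_1,\dots,\gamma_k\in\Gamma'$ with $d_{\gamma_j}\le N(d_j+E)$. Every member of $\Gamma^\circ$ is $c$-covered by one of them.*

*Proof.* Lemma 2 applied to $\Gamma'$ gives the vectors $\gamma_j$. For $\gamma\in\Gamma^\circ$, Lemma 2 applied to $Y$ gives an index $j$ with $d_j\le N(d_\gamma+E)$. By (4),
$$h_{\gamma_j}\le N(d_j+E)+E\le(N^2+N+1)(d_\gamma+E)\le 6N^2h_\gamma.\qquad∎$$

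**DEFINITION.** *The set $Y$ is "separated" at accuracy $E$ if $e(Y)\le E$ and, for each $j$, there is a point $p_j\in\Pi$ such that $p_j(u_l-u_j)\ge\Lambda E$ for all $l\ne j$.*

For a separated set we have $p_j\in V_j$, and $d_l(p_j)\ge\Lambda E$ when $l\neq j$.

**LEMMA 4.** *If $Y$ is separated at accuracy $E$, the fold has exactly $k$ nodes. They can be numbered so that the vectors*
$$z_j=q^{a_j}+\sum_\theta B^{a_j}_\theta u_{\nu(j,\theta)} \tag{5}$$
*satisfy $d_{z_j}\le c^6E$ on $V_j$.*

*Proof.* Take the vectors $\gamma_j$ of Lemma 3. By (4),
$$h_{\gamma_j}\le 2NE+E\le3NE\quad\text{on }V_j. \tag{6}$$
By Lemma 2 and (4), some index $i$ satisfies $d_i\le2Nh_{\gamma_j}$. At $p_j$ this gives $d_i(p_j)\le cE<\Lambda E$, so $i=j$. Hence
$$d_j\le 2Nh_{\gamma_j}. \tag{7}$$
For $l\ne j$, (7) gives $h_{\gamma_l}(p_j)\ge\Lambda E/(2N)$. Together with (6), this yields $h_{\gamma_l}(p_j)/h_{\gamma_j}(p_j)\ge\Lambda/c>c^4$. Therefore
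$$\gamma_l\ \text{can } c^4\text{-cover }\gamma_j\ \text{only if } l=j. \tag{8}$$

Each $\gamma_j$ is primary. Indeed, suppose that $\gamma\in\Gamma'$ $c$-covers $\gamma_j$. Some $\gamma_l$ $c$-covers $\gamma$, and (8) forces $l=j$.

Conversely, a primary vector is $c$-covered by some $\gamma_j$, and so $c$-covers that $\gamma_j$. Call $j$ its type. The type is unique by (8). Two primary vectors of the same type $c^2$-cover each other. If a primary vector of type $l$ $c^2$-covers one of type $j$, then $\gamma_l$ $c^4$-covers $\gamma_j$, and $l=j$. The scan therefore retains exactly one vector $\sigma_j$ of each type $j$.

Every target is $c$-covered by some $\gamma_l$, and hence is $c^2$-covered by $\sigma_l$. So all links can be redirected.

Suppose that the link from $\sigma_j$ to its target $\tau_\theta$ is redirected to $\sigma_l$. By (7) and (4),
$$d_l\le2Nh_{\gamma_l}\le2Nc\,h_{\sigma_l}\le2Nc^3h_{\tau_\theta}\le2Nc^3(d_{\tau_\theta}+E).$$
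In homogeneous form, $d_l(x)\le2Nc^3(d_{\tau_\theta}(x)+E|x|)$. Put $x=\pi B^{a_j}_\theta$ and sum over $\theta$. Using (1), and (3) for both $z_j$ and $\sigma_j$, we obtain
$$d_{z_j}\le2Nc^3(d_{\sigma_j}+E).$$
On $V_j$ we have $d_{\sigma_j}\le h_{\sigma_j}\le c\,h_{\gamma_j}\le3NcE$. Finally, $2Nc^3(3Nc+1)\le c^6$. ∎

## 4. THE EXPECTED COST OF THE FOLDED CONTROLLER

Lemma 4 controls the defect of node $j$ only on $V_j$, and the information vector may leave these regions as the controller runs. Separation allows us to extrapolate beyond them. For a column vector $v$, put $\|v\|_j=\max_{\pi\in V_j}|\pi v|$.

**LEMMA 5.** *If $Y$ is separated at accuracy $E$, then for all $x\ge0$, all $v$ and all $j$,*
$$|xv|\le\Big(|x|+\frac{2d_j(x)}{\Lambda E}\Big)\|v\|_j .$$

*Proof.* Let $s=d_j(x)/(\Lambda E)$ and $x'=x+sp_j$. For $l\ne j$ we have $x(u_l-u_j)\ge-d_j(x)$, and so $x'(u_l-u_j)\ge0$. Thus $x'$ is a nonnegative multiple of a point of $V_j$. It follows that
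$$|xv|\le|x'v|+s|p_jv|\le(|x|+2s)\|v\|_j.\qquad∎$$

**DEFINITION.** *For majorants $u,u'$, an alternative $a$ and an output $\theta$, the "defect of the link" from $u$ to $u'$ is*
$$\xi(u,a,\theta,u')=\max_{\pi\in\Pi}\big[g_a(\pi)+d_{u'}(\pi B^a_\theta)-2d_u(\pi)\big]. \tag{9}$$

This number depends neither on $E$ nor on the other members of $Y$. A single finite list of defects will therefore serve for the entire run of the algorithm.

**THEOREM 1.** *Let $Y$ be separated at accuracy $E$, and number the nodes of the fold as in Lemma 4. Let $\xi$ be the largest of $e(Y)$ and the defects $\xi(u_j,a_j,\theta,u_{\nu(j,\theta)})$. Then $\xi\le c^6E$, and the folded controller has error at most $9HM\xi$.*

*Proof.* Let $\Delta$ be the larger of $e(Y)$ and $\max_j\max_{V_j}d_{z_j}$. Lemma 4 gives $\Delta\le c^6E$, so
$$\frac{2\Delta}{\Lambda E}\le\frac1{2H}. \tag{10}$$
On $V_j$ both $d_{z_j}$ and $d_j$ lie in $[0,\Delta]$. Hence $\|z_j-u_j\|_j\le\Delta$. By Lemma 5 and (10), on all of $\Pi$,
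$$d_{z_j}\le d_j+\Big(1+\frac{2d_j}{\Lambda E}\Big)\Delta\le2d_j+\Delta .$$
The terms in (3) are nonnegative, so each defect in the statement is at most $\Delta$. Thus $\xi\le\Delta\le c^6E$.

In the other direction, (3) and (9) give, for $\pi\in V_j$,
$$d_{z_j}(\pi)\le\sum_\theta\big[g_{a_j}(\pi)+d_{\nu(j,\theta)}(\pi B^{a_j}_\theta)\big]\le M\big(\xi+2e(Y)\big)\le3M\xi .$$
Thus $\Delta\le3M\xi$.

It remains to evaluate the controller. Let $\alpha_j$ be its cost vectors, and put $v_j=\alpha_j-u_j$ and $w=\max_j\|v_j\|_j$. By (2) and (5),
$$v_j=(z_j-u_j)+\sum_\theta B^{a_j}_\theta v_{\nu(j,\theta)} .$$
For $\pi\in V_j$, (3) gives $\sum_\theta d_{\nu(j,\theta)}(\pi B^{a_j}_\theta)\le\Delta$. Applying Lemma 5 to each $x=\pi B_\theta^{a_j}$, and then (1) and (10), we find
$$|\pi v_j|\le\Delta+\Big(\beta+\frac{2\Delta}{\Lambda E}\Big)w\le\Delta+\Big(1-\frac1{2H}\Big)w .$$
Hence $w\le2H\Delta$. On $V_j$ we conclude that $d_{\alpha_j}\le e(Y)+w\le3H\Delta\le9HM\xi$. The regions $V_j$ cover $\Pi$, which completes the proof. ∎

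## 5. POLICY IMPROVEMENT

Let $\Gamma$ be a finite set of cost vectors with residual $\rho>0$.

**DEFINITION.** *An "improvement" of $\Gamma$ is a finite set $\Gamma'$ of backups, whose targets are cost vectors, such that*
$$e(\Gamma')\le\Big(1-\frac1{2H}\Big)e(\Gamma). \tag{11}$$

Any update of $\Gamma$ is an improvement, and this suffices for the iteration bound. To bound the running time we need improvements of controlled size. We give two.

### Improvement by Pruning

Compute an update of $\Gamma$, and put $\delta=\rho/(2H)$. Begin with $\Gamma'$ empty, so that $f_{\Gamma'}=\infty$. As long as some $\pi$ has $f_{\Gamma'}(\pi)>Uf_\Gamma(\pi)+\delta$, add a vector of the update that is minimal at $\pi$. Selection to a tolerance goes back to Cheng [5]. The count below uses a logarithmic grid, as in Papadimitriou and Yannakakis [12].

**LEMMA 6.** *Pruning yields an improvement. If $E=H\rho$ and some set $Y$ of $m$ majorants has $e(Y)\le E$, then*
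$$|\Gamma'|\le m(m+N)^{N^2}\big[1+7H^2\ln(2+KH/E)\big]^N. \tag{12}$$

*Proof.* We have $e(\Gamma')\le\beta e(\Gamma)+\delta$, and Lemma 1(a) gives (11).

Suppose that $\gamma$ is selected at a point $\pi$, lying in the region $V_j$ of $Y$. This region has at most $(m+N)^N$ vertices. By Carathéodory's theorem, $\pi$ is a convex combination of $N$ of them, say $y_1,\dots,y_N$, with repetitions allowed. Define
$$\phi_\gamma(y)=y(\gamma-u_j)+2E.$$
On $V_j$ this function lies between $E$ and $KH+2E$. Also $\phi_\gamma(\pi)\le3E$, since $d_\gamma(\pi)\le\beta e(\Gamma)\le E$.

Put $\lambda=\delta/(3E)=1/(6H^2)$. Label $\gamma$ by $j$, by $(y_1,\dots,y_N)$, and by the $N$ integers $\lfloor\log_{1+\lambda}(\phi_\gamma(y_i)/E)\rfloor$. Since $\ln(1+\lambda)\ge1/(7H^2)$, the number of possible labels is at most the right side of (12).

Suppose that a vector $\gamma'$ selected earlier had the same label. Then $\phi_{\gamma'}\le(1+\lambda)\phi_\gamma$ at each $y_i$, and hence at $\pi$. This gives $\pi\gamma'\le\pi\gamma+\delta$, contrary to the selection rule. All labels are therefore distinct. ∎

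### Improvement by Compression

The second method removes the ratio $K/E$ from the size bound. Apply $J=\lceil H\ln(4cH)\rceil$ successive updates to $\Gamma$, obtaining a set $Z$. By Lemma 1(a),
$$e(Z)\le\beta^JH\rho\le E',\qquad\text{where } E'=\rho/(4c).$$
Form the covering relation of Section 3 for $Z$ at accuracy $E'$. Select vectors of $Z$ one at a time, each $c$-covering as many uncovered members of $Z$ as possible, until all are covered. Let $\Gamma'$ be the selected set.

**LEMMA 7.** *Compression yields an improvement. If $m(0)<\infty$, then $|\Gamma'|\le m(0)(1+\ln|Z|)$.*

*Proof.* At each $\pi$, some $\gamma\in Z$ has $h_\gamma(\pi)\le2E'$, by (4). A selected vector $\sigma$ that $c$-covers $\gamma$ satisfies $d_\sigma(\pi)\le2cE'=\rho/2$. Thus $e(\Gamma')\le e(\Gamma)/2$, which implies (11).

By Lemma 3, there is a cover with at most $m(0)$ members. The greedy cover of a set of $n$ elements is at most $1+\ln n$ times as large as a smallest cover [6]. ∎

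## 6. THE POLICY ITERATION ALGORITHM

Choose $\epsilon\ge0$ and any controller, and let $\Gamma_0$ be its set of cost vectors. For $t=0,1,\dots$ proceed as follows.

*Step 1 (test).* Compute $E_t=H\rho(\Gamma_t)$. If $E_t\le\epsilon$, stop.

*Step 2 (improvement).* Compute an improvement $\Gamma'_t$ of $\Gamma_t$.

*Step 3 (folding).* Form the fold of $\Gamma'_t$ at accuracy $E_t$.

*Step 4 (evaluation).* If the fold is not empty, solve (2) for its cost vectors. Let $\Gamma_{t+1}$ consist of these vectors and $\Gamma'_t$.

An iteration is one passage through all four steps. The nodes created so far always form a controller whose cost vectors include $\Gamma_t$, and this controller is the output. When $\epsilon=0$ we reduce it by Lemma 1(b).

**THEOREM 2.** *Let $\epsilon\ge0$, and suppose that $m=m(\epsilon)$ is finite. For any initial controller and any choice of improvements, the algorithm stops with an $\epsilon$-optimal controller after at most*
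$$55\,m^2AMH\ln(4NMH) \tag{13}$$
*iterations. With $\epsilon=0$, it stops if and only if an optimal controller exists, and it then returns one with the fewest possible nodes.*

*Proof.* Write $e_t=e(\Gamma_t)$. Lemma 1(a) and (11) give
$$e_t\le E_t\le He_t,\qquad e_{t+1}\le\Big(1-\frac1{2H}\Big)e_t. \tag{14}$$
Hence the output is $\epsilon$-optimal. In Step 3 we have $E_t>0$ and $e(\Gamma'_t)\le E_t$, as Sections 3 and 4 require.

Fix a set $Y$ of $m$ majorants with $e(Y)\le\epsilon$. For $1\le k\le m$, let $Y_k$ be a subset of $k$ members with least error, and call that error $\epsilon_k$. Put $\epsilon_0=\infty$. The *critical numbers* are $\epsilon_1,\dots,\epsilon_m$ and the defects $\xi(u,a,\theta,u')$ with $u,u'\in Y$. There are at most $m+m^2AM\le2m^2AM$ of them.

We charge each iteration with $e_t>e(Y)$ to a critical number $\xi\ge0$ such that
$$\xi\le5c^6H^2e_t\qquad\text{and}\qquad e_{t+1}\le9HM\xi. \tag{15}$$
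Let $k$ be the least index with $\epsilon_k<e_t$, so that $\epsilon_{k-1}\ge e_t$.

*Case 1: $\epsilon_{k-1}<(\Lambda+1)E_t$.* Take $\xi=\epsilon_{k-1}$. Then $\xi\le(\Lambda+1)He_t\le5c^6H^2e_t$, and $e_{t+1}\le e_t\le\xi$.

*Case 2: $\epsilon_{k-1}\ge(\Lambda+1)E_t$.* We claim that $Y_k$ is separated at accuracy $E_t$. Its error is less than $E_t$, and for $k=1$ nothing more is needed. For $k>1$, deleting any member $u_j$ leaves a set with error at least $\epsilon_{k-1}$. Hence there is a point $p_j$ at which every other member $u_l$ satisfies
$$p_ju_l\ge C^*(p_j)+(\Lambda+1)E_t\ge f_{Y_k}(p_j)+\Lambda E_t .$$
The minimum $f_{Y_k}(p_j)$ must then be attained by $u_j$, and the claim follows. Theorem 1, applied to $Y_k$, supplies a critical number $\xi$ with $0\le\xi\le c^6E_t\le c^6He_t$ and $e_{t+1}\le9HM\xi$.

This establishes (15). If an iteration is charged to zero, then $e_{t+1}=0$ and it is the last. Suppose that iterations $t<t'$ are charged to the same $\xi>0$. By (14) and (15),
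$$\xi\le5c^6H^2e_{t'}\le45c^6MH^3\,\xi\,\exp\Big(-\frac{t'-t-1}{2H}\Big).$$
Since $45c^6MH^3\le(4NMH)^{12}$, we obtain $t'-t\le1+24H\ln(4NMH)$. Each critical number is therefore charged at most
$$2+24H\ln(4NMH)\le26H\ln(4NMH)$$
times. Consequently, at most $52\,m^2AMH\ln(4NMH)$ iterations begin with $e_t>e(Y)$.

Once $e_t\le e(Y)\le\epsilon$, (14) shows that the test succeeds within $\lceil2H\ln H\rceil\le3H\ln(4NMH)$ further iterations. This proves (13).

If the algorithm stops with $\epsilon=0$, then $e_t=0$. The remaining assertions follow from Lemma 1(b). ∎

For $\epsilon>0$ the usual geometric guarantee also holds, since (14) gives $E_t\le KH^2\exp(-t/(2H))$.

### Running Time

**THEOREM 3.** *Fix $N$, start from a one-node controller, and suppose that $m=m(\epsilon)$ is finite.*

*(a) Let the data, including $\beta$ and $\epsilon$, be rational with total binary length $L$. With pruning in Step 2, the running time is polynomial in $m$, $H$ and $L$.*

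*(b) Fix $\beta$ also, and let $\epsilon=0$. With compression in Step 2, the number of arithmetic operations and comparisons is polynomial in $m$, $A$ and $M$, for arbitrary real data. For rational data, all numbers that occur have length polynomial in $m$ and $L$.*

*Proof.* We first bound the work in one iteration. Let $|\Gamma|=n$. The at most $AMn^2$ hyperplanes $\pi B^a_\theta(\gamma-\gamma')=0$ cut $\Pi$ into polynomially many cells. On each cell the best target for each pair $(a,\theta)$ can be held constant. One backup for each cell and alternative therefore gives an update.

The cells can be listed by inserting the hyperplanes one at a time. This task, the residual, the pruning tests and the covering tests all reduce to polynomially many linear programs in at most $N+1$ variables. Each can be solved in polynomially many operations by enumerating bases. Equations (2) are solved by Gaussian elimination.

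Thus an iteration with pruning takes a number of operations polynomial in $n$, $A$ and $M$. The same is true with compression when $\beta$ is fixed, since $J$ is then a constant. In both cases $|\Gamma_{t+1}|\le2|\Gamma'_t|$.

Next consider the lengths of the numbers when the data are rational. Let $D$ be a common denominator of the entries of all $q^a$ and $B^a_\theta$. An update multiplies a common denominator of the current vectors by $D$. Evaluating a fold with $k$ nodes multiplies it by an integer determinant of order $kN$, whose length is polynomial in $k$ and $L$. All entries lie in $[0,KH]$. The lengths therefore grow additively from one iteration to the next. In view of Theorem 2, it remains only to bound $|\Gamma_t|$.

(a) Lemma 6 applies at every iteration, because $E_t>\epsilon$. If $\epsilon>0$, the same inequality makes (12) polynomial in $m$, $H$ and $L$.

If $\epsilon=0$, take for $Y$ the cost vectors of a smallest optimal controller. By (2), they have length polynomial in $m$ and $L$, and $C^*=f_Y$. Each critical number is the maximum of a function that is linear on the cells cut from $\Pi$ by the hyperplanes
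$$\pi(u-u')=0,\qquad \pi B^a_\theta(u-u')=0\qquad(u,u'\in Y).$$
The maximum is attained at a vertex of a cell, and so is a rational number of polynomial length. Every positive critical number is therefore at least $2^{-\ell}$, with $\ell$ polynomial in $m$ and $L$.

By (15), every iteration except possibly the last has $E_t\ge e_t\ge2^{-\ell}/(5c^6H^2)$. For these iterations (12) is again polynomial. The last iteration increases the size at most polynomially.

(b) Write $n_t=|\Gamma_t|$. The $J$ updates give $|Z|\le(2AMn_t)^\kappa$, where $\kappa$ depends only on $N$ and $\beta$. By Lemma 7,
$$n_{t+1}\le2m\big(1+\kappa\ln(2AMn_t)\big)\le2m(1+\kappa)\sqrt{2AMn_t}.$$
Since $n_0=1$, induction gives $n_t\le8(1+\kappa)^2m^2AM$. ∎

### Discussion

When the output reveals the new state, $M=N$ and each term $C^*(\pi B^a_\theta)$ is linear in $\pi$. Then $m(0)\le A$, and (13) becomes $O(A^3NH\ln(2NH))$. For a fixed number of alternatives, this is the order of the bound in [8] for ordinary policy iteration. Theorem 2 extends that form of guarantee to every partially observable process with an optimal finite controller. It requires no assumption on mixing, on the quality of the observations, or on ties between alternatives.

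The theorems concern the algorithm with folding, not the original algorithms of [7] or [16]. The degrees of the polynomials in Theorem 3 depend on $N$, and in part (b) also on $\beta$. If a finite controller is optimal from one initial vector only, $m(0)$ may still be infinite. We have not optimized the constants, and we do not claim that the factor $m^2$ is necessary.

## 7. EXAMPLE

Take two states, two alternatives, a single output, and $0<\beta<1$. Let
$$P^1=P^2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad q^1=\begin{bmatrix}0\\1\end{bmatrix},\qquad q^2=\begin{bmatrix}1\\0\end{bmatrix}.$$
The hidden state alternates, and the controller pays one unit for each wrong guess. In every period exactly one of the two initial states leads to a charge. Every cost vector therefore has the form $(s,H-s)^T$.

The two-node cycle that alternates its guesses has cost vectors $(0,H)^T$ and $(H,0)^T$, and is optimal. Thus $m(0)=2$.

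For a set of cost vectors, let $r_1$ be the least first entry and $r_2$ the least second entry. The error of the set is $\max(r_1,r_2)$. An update replaces $(r_1,r_2)$ by $(\beta r_2,\beta r_1)$.

The algorithm of [7] alters an existing node only when a new vector dominates that node's vector in both components. Here this forces the two vectors to be equal, so the alteration changes no cost vector. The error after $t$ iterations is exactly $\beta^t$ times the initial error. From every nonoptimal initial controller, that algorithm never reaches the optimum.

### Solution of the Example

Start from the two nodes that repeat one alternative forever. In Step 2 use the update with superfluous vectors removed. Put $s_t=\beta^{t+1}/(1-\beta^2)$.

A fold other than the optimal cycle uses a constant alternative after at most one period, and so does not lower $r_1$ or $r_2$. Until the optimum is found, we therefore have $r_1=r_2=s_t$ and $E_t=s_t$. The set $\Gamma'_t$ consists of
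$$\gamma_1=(s_{t+1},H-s_{t+1})^T,\qquad \gamma_2=(H-s_{t+1},s_{t+1})^T.$$
The target of $\gamma_1$ is $\tau_2=(H-s_t,s_t)^T$, and the target of $\gamma_2$ is $\tau_1=(s_t,H-s_t)^T$.

Each $\gamma_i$ 2-covers $\tau_i$, because their entries differ by at most $E_t$. At $\pi=(1,0)$,
$$h_{\gamma_1}=s_t,\qquad h_{\tau_1}\le2s_t,\qquad h_{\gamma_2}\ge H-s_t,$$
and the symmetric relations hold at $(0,1)$.

Here $c=24$. As soon as $H>(2c^2+1)s_t=1153\,s_t$, neither $\gamma_i$ $c^2$-covers a vector with the other index. Both vectors are then retained, and each link to $\tau_i$ must be redirected to $\gamma_i$. The fold is the optimal cycle. For $\beta=0.9$ this happens no later than $t=60$, and the next test finds a residual of zero.

## REFERENCES

1. A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri and C. Pagano, "Strongly Polynomial Time Complexity of Policy Iteration for $L_\infty$ Robust MDPs," arXiv:2601.23229 (2026).
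2. M.-F. Balcan, N. Haghtalab and C. White, "$k$-Center Clustering under Perturbation Resilience," arXiv:1505.03924.
3. D. Blackwell, "Discounted Dynamic Programming," *Ann. Math. Stat.* **36,** 226–235 (1965).
4. A. R. Cassandra, L. P. Kaelbling and M. L. Littman, "Acting Optimally in Partially Observable Stochastic Domains," *Proc. 12th National Conference on Artificial Intelligence* (1994).
5. H.-T. Cheng, Algorithms for Partially Observable Markov Decision Processes. Ph.D. thesis, University of British Columbia, 1988.
6. V. Chvátal, "A Greedy Heuristic for the Set-Covering Problem," *Math. Opns. Res.* **4,** 233–235 (1979).
7. E. A. Hansen, "Solving POMDPs by Searching in Policy Space," *Proc. 14th Conference on Uncertainty in Artificial Intelligence* (1998); arXiv:1301.7380.
8. T. D. Hansen, P. B. Miltersen and U. Zwick, "Strategy Iteration Is Strongly Polynomial for 2-Player Turn-Based Stochastic Games with a Constant Discount Factor," *J. ACM* **60** (2013).
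9. A. D. Kara and S. Yüksel, "Near Optimality of Finite Memory Feedback Policies in Partially Observed Markov Decision Processes," *J. Machine Learning Res.* **23,** 1–46 (2022).
10. E. Kutay, A. Eryilmaz and N. Shroff, "Finite-Memory Control of POMDPs: Fundamental Limits and Efficient Design," arXiv:2611.03414 (2026).
11. W. S. Lovejoy, "Computationally Feasible Bounds for Partially Observed Markov Decision Processes," *Opns. Res.* **39,** 162–175 (1991).
12. C. H. Papadimitriou and M. Yannakakis, "On the Approximability of Trade-offs and Optimal Access of Web Sources," *Proc. 41st Symposium on Foundations of Computer Science* (2000).
13. P. Poupart and C. Boutilier, "Bounded Finite State Controllers," *Advances in Neural Information Processing Systems* **16,** 823–830 (2003).
14. B. Scherrer, "Improved and Generalized Upper Bounds on the Complexity of Policy Iteration," *Math. Opns. Res.* **41,** 758–774 (2016).
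15. R. D. Smallwood and E. J. Sondik, "The Optimal Control of Partially Observable Markov Processes over a Finite Horizon," *Opns. Res.* **21,** 1071–1088 (1973).
16. E. J. Sondik, "The Optimal Control of Partially Observable Markov Processes over the Infinite Horizon: Discounted Costs," *Opns. Res.* **26,** 282–304 (1978).
17. S. Vishwanathan, "An $O(\log^* n)$ Approximation Algorithm for the Asymmetric $p$-Center Problem," *Proc. 7th ACM–SIAM Symposium on Discrete Algorithms* (1996).
18. Y. Ye, "The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate," *Math. Opns. Res.* **36,** 593–603 (2011).
19. H. Zhong and Y. Ye, "Linear Programming Representations and Strongly Polynomial Algorithms for Robust Markov Decision Processes," arXiv:2610.02131 (2026).
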